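\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
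\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}

\begin{document}

\title{Federated Model Aggregation at High Resolution:\\ Inner and Outer Bounds with Matching Second-Order Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server estimates a weighted sum of correlated updates that $M$ devices compress separately. Yang, Ding, and Yuan gave a Berger--Tung inner bound on the rate-distortion region of this task, without a converse. How many bits are actually needed? In this paper, we answer this question at high resolution for updates made of $K\le M$ common base vectors and private noise of variance $\psi$, for almost every coefficient matrix. Let $D$ be the distortion and $L=\frac12\log(1/\max\{D,\psi\})$. We first give a deterministic code that needs only energy constraints on the updates. We then prove a converse for Gaussian updates that holds for all codes. At every point where a cut-set constraint is tight, the two bounds determine the order of the gap to the true region. The gap is bounded if $t=0$ and is $\Theta(L^{t/(t+1)})$ otherwise, where $t$ is an explicit integer read off from the ties among the rates. In particular, for $3\le K<M$ and $\psi\le D$, the minimum sum rate is
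\[
\frac{M}{M-K+1}L+\Theta\big(L^{t/(t+1)}\big),\qquad t=(K-2)(M-K),
\]
whereas Gaussian Berger--Tung coding needs $KL-O(1)$. The converse rests on a dimension-free entropy inequality for polynomial dilates.
\end{abstract}

\section{Introduction}

Every round of federated learning (FL) ends with an aggregation step. Each device sends a compressed local update to a parameter server (PS), and the PS estimates a weighted sum of the updates. The updates are correlated, and the PS does not need any of them individually. Yang, Ding, and Yuan \cite{YDY} modeled this step as a lossy distributed source coding problem. They assumed that the updates are linear combinations of independent base vectors, all but one of them isotropic. Their main result \cite[Proposition 2]{YDY} is a Berger--Tung \cite{Berger,Tung} inner bound $\RD_{\rm in}$ on the rate-distortion region $\RD^\star$. They evaluated it with Gaussian test channels, which gives an explicit region $\RD_{\rm in}^{\rm G}$.

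One line of earlier research identifies sources for which Gaussian Berger--Tung coding is optimal. These include the CEO problem \cite{Oohama}, positive combinations of two positively correlated sources \cite{WTV}, and sources with a tree structure \cite{TVW}. A generic model with several common base vectors has none of these structures.

A second line uses structured codes, following K\"orner and Marton \cite{KM}. Krithivasan and Pradhan \cite{KP} gave a lattice inner bound for any number of Gaussian sources. For two encoders, constant-gap results were obtained by Wagner \cite{Wagner}, Maddah-Ali and Tse \cite{MT}, and Yang and Xiong \cite{YX}. These results do not provide a matching converse for many encoders.

A third line concerns linear computation over finite fields. The cut-set bound for repairing a storage node \cite{Dimakis} is approached by interference alignment \cite{CJMRS}, and Sun \cite{Sun} has recently used alignment for generic distributed linear computation. The underlying monomial construction is due to Cadambe and Jafar \cite{CJ} and, on the real line, to Motahari et al.\ \cite{Motahari}. It suggests that the cut-set bound gives the leading term of the aggregation rate. It does not tell us how much must be paid beyond that term. Li and \"Ozg\"ur \cite{LO} bounded the corresponding loss in interference channels, but only for vector-space schemes.

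This raises the following question: how close can an arbitrary aggregation code come to the cut-set bound? We determine the order of this gap for almost all coefficients. The contributions are as follows.
\begin{itemize}
\item We give an explicit inner bound that needs no independence, isotropy, or shared randomness. For $2\le K<M$, its sum rate is below that of $\RD_{\rm in}^{\rm G}$ by an amount that grows linearly in $L$.
\item We prove an outer bound for Gaussian updates. It shows that the second-order term of the inner bound has the optimal order at every point where a cut-set constraint is tight. In particular, with four or more devices the cut-set bound can be off by an unbounded number of bits.
\item We deduce the minimum sum rate to second order, uniformly in the ratio between the distortion and the private noise.
\end{itemize}

Section \ref{sec:model} gives the model and the main result. Sections \ref{sec:inner} and \ref{sec:outer} present the inner and outer bounds. Section \ref{sec:compare} compares communication costs, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

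\emph{Notation:} Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $x^+=\max\{x,0\}$. The distance from $x$ to $\Z$ is $\tn{x}$, and $\vol$ is Lebesgue measure. For a vector $\bv$ and an index set $\cT$, we write $v(\cT)=\sum_{m\in\cT}v_m$. For a nonzero integer polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients, and $\size(P)=\deg P+\log\|P\|_1$. All entropies and mutual informations of length-$N$ blocks are divided by $N$.

\section{System Model and Main Result}\label{sec:model}

\subsection{Model Aggregation}

Device $m\in[M]$ holds a local update $\bg_m\in\R^N$ and maps it to a message $W_m$ from a finite set $\mathcal W_m$. From all the messages, the PS forms an estimate $\hat\bg$ of $\bg=\sum_m c_m\bg_m$. The weights $c_m$ are fixed and nonzero, for example $c_m=1/M$.

\begin{definition}[\cite{YDY}]
The region $\RD^\star$ consists of the tuples $(R_1,\dots,R_M,D)$ with the following property. For each $\epsilon>0$ and all large $N$, some code has $\frac1N\log|\mathcal W_m|\le R_m+\epsilon$ for every $m$ and $\frac1N\mathbb E\|\bg-\hat\bg\|^2\le D+\epsilon$.
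\end{definition}

\subsection{Correlation Model}

Let $1\le K\le M$ and $\psi\ge0$, and let $\bE\in\R^{M\times K}$ have rows $\be_m^\top$. The updates are
\begin{equation}\label{eq:model}
\bg_m=\sum_{l=1}^K e_{m,l}\,\bp_l+\bz_m,\qquad m\in[M].
\end{equation}
The empirical means are sent at no cost in \cite{YDY}, so our $\bg_m$ plays the role of the mean-removed update there. We call an input \emph{admissible} if $\|\bp_l\|^2\le2N$ and $\|\bz_m\|^2\le2\psi N$ for all $l$ and $m$.

\begin{assumption}[Bounded energy]\label{ass:energy}
The event $\mathcal E_N$ that the input is not admissible satisfies $\Pr(\mathcal E_N)\to0$ and $\frac1N\mathbb E[\|\bg\|^2 1_{\mathcal E_N}]\to0$.
\end{assumption}

\begin{assumption}[Gaussian updates]\label{ass:gauss}
The vectors $\bp_l\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\bz_m\sim\mathcal N(\mathbf 0,\psi\mathbf I)$ are mutually independent.
\end{assumption}

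\begin{remark}
With $\psi=0$, \eqref{eq:model} is the linear model of \cite[Assumption 1]{YDY}, with the powers of the base vectors absorbed into $\bE$. Assumption \ref{ass:energy} drops the independence and isotropy required there. Its second condition is a uniform integrability requirement, which \cite{YDY} also uses implicitly when passing from almost sure limits to expectations. Gaussian updates satisfy both Assumption \ref{ass:energy} and \cite[Assumption 1]{YDY}. Their covariance across devices is $\bE\bE^\top+\psi\mathbf I$.
\end{remark}

\subsection{Main Result}

For $D>0$, put
\[
\delta=\sqrt{\max\{D,\psi\}},\qquad L=\log\frac1\delta,\qquad F=\log\frac{\delta}{\sqrt D},\qquad r=M-K+1 .
\]
Thus $F=0$ when $\psi\le D$. A \emph{cut} is a set of $r$ devices. Up to constants, the cut-set bound (Lemma \ref{lem:cut}) says that $R_m\ge F$ for each device and that $\sum_{m\in\cT}(R_m-F)\ge L$ for each cut $\cT$. We therefore study the rate vectors $F\mathbf 1+L\bv$ with $\bv$ in
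\[
\mathcal V=\Big\{\bv\in[0,\infty)^M:\ \min_{|\cT|=r}v(\cT)=1\Big\}.
\]

Fix $\bv\in\mathcal V$, and let $\beta\in(0,1]$ be its $r$-th smallest entry. Divide the devices into groups $\cG_-$, $\cG_0$, and $\cG_+$ according as $v_m<\beta$, $v_m=\beta$, or $v_m>\beta$. A cut has $v(\cT)=1$ exactly when it consists of $\cG_-$ and $a$ members of $\cG_0$. It then leaves out $b$ members of $\cG_0$. Here
\begin{equation}\label{eq:t}
a=r-|\cG_-|\ge1,\qquad b=K-1-|\cG_+|\ge0,\qquad\text{and we set}\quad t=t(\bv)=(a-1)(b-1)^+ .
\end{equation}
The gap at $\bv$ is
\[
\gamma^\star(\bv)=\inf\{\gamma\in\R:\ (F\mathbf 1+L\bv+\gamma\mathbf 1,\,D)\in\RD^\star\}.
\]
Throughout, $L$ is taken to be large. The threshold on $L$, the constants denoted by $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\bE$, $\bc$, and $\bv$. They never depend on $N$, $D$, or $\psi$.

\begin{theorem}\label{thm:main}
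Fix $M$, $K$, and $\bc$. For Lebesgue-almost every $\bE$, the following hold for every $\bv\in\mathcal V$, with $t=t(\bv)$.
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass:energy}, $\gamma^\star(\bv)\le CL^{t/(t+1)}$.
\item Under Assumption \ref{ass:gauss}, $|\gamma^\star(\bv)|\le C$ if $t=0$, and
\[
C^{-1}L^{t/(t+1)}\le\gamma^\star(\bv)\le CL^{t/(t+1)}\qquad\text{if }t\ge1 .
\]
\end{enumerate}
\end{theorem}

The theorem is the combination of Propositions \ref{prop:inner} and \ref{prop:outer} below.

\subsection{Generic Coefficients}\label{sec:generic}

We now say which matrices $\bE$ are covered. Split $\cG_0$ into $\cT_0$, its first $a$ members, and $\cI_0$, its other $b$ members. Put $\cT_*=\cG_-\cup\cT_0$ and $\cI=\cI_0\cup\cG_+$. Then $\cT_*$ is a cut with $v(\cT_*)=1$, and $|\cI|=K-1$.

Let $\be_0=\bE^\top\bc$. Given nonzero scalars $\sigma_m$, put $\bl_0=\be_0$ and $\bl_m=\sigma_m\be_m$. If every $K$ of the vectors $\be_0,\dots,\be_M$ are linearly independent, there are unique nonzero coefficients with
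\begin{equation}\label{eq:relation}
\bl_j=w_j\bl_0+\sum_{i\in\cI}A_{ji}\bl_i,\qquad j\in\cT_* .
\end{equation}
We call the $a\times b$ block $(A_{ji})_{j\in\cT_0,i\in\cI_0}$ the \emph{tied block}. Let $\blam\in\R^t$ list its entries outside its first row and first column. Let $\bmu\in\R^s$ list the entries $A_{ji}$ outside the tied block.

\begin{lemma}\label{lem:generic}
For almost every $\bE$, the following hold.
\begin{enumerate}[(i)]
\item Every $K$ of the vectors $\be_0,\dots,\be_M$ are linearly independent.
\item For each $\bv\in\mathcal V$, the $\sigma_m$ can be chosen with two properties. First, the tied block, if nonempty, has only ones in its first row and first column. Second, for each $n\ge1$ there is $C_0\ge1$ such that
\begin{equation}\label{eq:dioph}
\Big|\sum_{j\in\cT_*}w_jP_j(\blam,\bmu)\Big|\ge2^{-C_0k^{t+1}}
\end{equation}
for all $k\ge1$ and all integer polynomials $P_j$, not all zero, that have degree less than $k$ in each $\lambda$-variable, degree less than $n$ in each $\mu$-variable, and coefficients at most $2^k$ in absolute value.
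\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:generic}.\end{proof}

From now on, $\bE$ and the $\sigma_m$ are as in Lemma \ref{lem:generic}. We write $S=(\bp_1,\dots,\bp_K)$ and $\bl\cdot S=\sum_l[\bl]_l\bp_l$. With $\bx_m=\bl_m\cdot S$, we have
\[
\bx_m=\sigma_m(\bg_m-\bz_m)\quad(m\in[M]),\qquad \bg=\bx_0+\sum_mc_m\bz_m .
\]

\section{An Inner Region of $\RD^\star$}\label{sec:inner}

The code has two stages. The first sends fractional parts of aligned multiples of each coordinate. It adapts the monomial construction of \cite{CJ,Motahari,CJMRS} to source coding. The second removes the remaining ambiguity with a linear hash common to all devices, as in \cite{KM}.

\subsection{Aligned Fractional Parts}

Choose a constant $n\ge2$ so large that
\[
f_j:=\frac{v_j}{\beta}\Big(\frac{n}{n-1}\Big)^s\le1\quad(j\in\cG_-),\qquad
\beta\Big(\frac{n+1}{n}\Big)^s\le v_i\quad(i\in\cG_+).
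\]
Put $f_m=1$ for $m\notin\cG_-$. With $C_0$ from \eqref{eq:dioph}, put $\alpha=n^s/\beta\ge1$ and $\kappa=2+\lceil2^{t+3}C_0\rceil$. Let $k$ be the least positive integer with $\kappa\alpha k^{t+1}\ge L$. Then
\begin{equation}\label{eq:k}
L\le\kappa\alpha k^{t+1}\le L+O(k^t),\qquad k^t=O(L^{t/(t+1)}).
\end{equation}

Let $\cM(k',n')$ be the set of formal monomials of degree less than $k'$ in each $\lambda$-variable and less than $n'$ in each $\mu$-variable. We use the same symbol for a monomial and its value at $(\blam,\bmu)$. Device $m$ uses
\[
Q_m=\lceil2^{f_mk}\rceil,\qquad
\cM_m=\begin{cases}
\cM(k,n-1),&m\in\cG_-,\\
\cM(k,n),&m\in\cT_0,\\
\cM(k+1,n),&m\in\cI_0,\\
\cM(k+1,n+1),&m\in\cG_+.
\end{cases}
\]
An entry of the tied block is $1$ or a $\lambda$-variable, and every other entry is a $\mu$-variable. Hence
\begin{equation}\label{eq:align}
A_{ji}\cM_j\subseteq\cM_i\quad\text{and}\quad Q_j\le Q_i=2^k,\qquad j\in\cT_*,\ i\in\cI .
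\end{equation}
Only the $t$ free entries of the tied block need a degree that grows with $L$. For the other entries, the slack between unequal rates allows a constant degree.

Let $\Pi=\kappa\max\{|\theta|:\theta\in\cM(k+1,n+1)\}$ and $\Gamma=2^{-k}/(\Pi\delta)$. Then $0\le\log\Pi=O(k^t)$, also when $t=0$. We will fix numbers $\omega_1,\dots,\omega_\kappa\in[-\kappa,\kappa]$, so that
\begin{equation}\label{eq:gain}
|\omega_l\theta\Gamma|\le2^{-k}/\delta\qquad\text{for every monomial $\theta$ in use.}
\end{equation}
For each coordinate $g_m$ of its update, device $m$ sends
\begin{equation}\label{eq:stage1}
\big\lfloor Q_m\,\omega_l\theta\Gamma\sigma_m g_m\big\rfloor\bmod Q_m,\qquad l\in[\kappa],\ \theta\in\cM_m .
\end{equation}
By the choice of $n$ and by \eqref{eq:k}, the rate of this stage is
\begin{equation}\label{eq:rate1}
\kappa|\cM_m|\log Q_m\le v_m\kappa\alpha k^{t+1}+O(k^t)\le v_mL+O(k^t).
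\end{equation}

The ambiguity that remains is described by the sets
\[
\cB(B)=\Big\{x\in\R:\ |x|\le\frac B2,\ \ \tn{\omega_l\theta\Gamma w_jx}\le\frac{B}{2Q_j}\ \text{ for all }l\in[\kappa],\ j\in\cT_*,\ \theta\in\cM_j\Big\}.
\]

\begin{lemma}\label{lem:volume}
There are $\omega_1,\dots,\omega_\kappa\in[-\kappa,\kappa]$ such that $\vol\cB(B)\le(2B)^{Ck^t}\delta$ for all integers $B\ge1$.
\end{lemma}
\begin{proof}See Appendix \ref{app:volume}.\end{proof}

The $\omega_l$ are found by averaging, in the spirit of Kaufman's projection argument \cite{Kaufman}. They keep the unspecified constant $C_0$ out of the leading term of the rate.

\subsection{Linear Hashing}

Let $q=\sqrt D/M$. Device $m$ forms the integer vector $\by_m=\lfloor c_m\bg_m/q\rfloor$, rounding each coordinate down. It sends $\boldsymbol\eta^\top\by_m\bmod p_0$. The prime $p_0$ and the vector $\boldsymbol\eta\in\Z^N$ are the same for all devices. We will choose them so that, on admissible inputs, the two stages determine $\by=\sum_m\by_m$. The PS outputs $\hat\bg=q\by$. If no admissible input fits the messages, it outputs $\mathbf 0$.

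\subsection{The Inner Region}

\begin{proposition}\label{prop:inner}
For every $\bv\in\mathcal V$ and all large $N$, there is a deterministic code with rates at most
\[
R_m=F+v_mL+CL^{t/(t+1)},\qquad m\in[M],
\]
such that $\|\bg-\hat\bg\|_\infty\le\sqrt D$ for every admissible input. Under Assumption \ref{ass:energy}, $(R_1,\dots,R_M,D)\in\RD^\star$.
\end{proposition}
\begin{proof}See Appendix \ref{app:inner}.\end{proof}

\section{An Outer Region of $\RD^\star$}\label{sec:outer}

In this section Assumption \ref{ass:gauss} holds. Given $(R_1,\dots,R_M,D)\in\RD^\star$, fix a code with rates at most $R_m+1$ and distortion at most $2D$. Put $W=(W_1,\dots,W_M)$ and
\[
\rho_m=I(W_m;S)=I(W_m;\bx_m).
\]

\subsection{The Cut-Set Bound}

For a cut $\cT$, let $\bu=\bu_\cT$ be a unit vector orthogonal to the $K-1$ vectors $\be_m$ with $m\in[M]\setminus\cT$. By Lemma \ref{lem:generic}(i), $\be_m^\top\bu\ne0$ for $m\in\cT\cup\{0\}$. Let $C_*$ be the maximum of $2\|\be_m\|/|\be_m^\top\bu_\cT|$ over all cuts $\cT$ and all $m\in\cT$. Put
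\[
S_\perp=(\bx_m)_{m\in[M]\setminus\cT},\qquad S_u=\bu\cdot S,\qquad \tilde S_u=S_u+C_*\delta\,\mathbf n,
\]
where $\mathbf n$ is an independent standard Gaussian vector. Note that $S_u$ and $S_\perp$ are independent and together determine $S$. The next lemma splits each rate as in the CEO converse \cite{Oohama}.

\begin{lemma}\label{lem:cut}
For each device, $0\le\rho_m\le R_m-F+O(1)$. For each cut,
\[
\rho(\cT)\ge I(W_\cT;\tilde S_u\mid S_\perp)\ge L-O(1).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:cut}.\end{proof}

\subsection{Entropy Inequalities for Polynomial Dilates}\label{sec:dilates}

A \emph{conditioned vector} $\sX=(X|U)$ consists of a random vector $X\in\R^N$ with finite second moment and a random variable $U$ such that $h(\sX):=h(X|U)$ is finite. For $\lambda\ne0$, put $\lambda\sX=(\lambda X|U)$. In a sum of conditioned vectors, \emph{every term is an independent copy}, and the sum is conditioned on all the conditioning variables. Put
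\[
d(\sX,\sY)=h(\sX-\sY)-\tfrac12h(\sX)-\tfrac12h(\sY).
\]
We use the following standard facts \cite{KoM}, which extend to conditioned vectors by averaging:
\begin{gather}
h(\sX)\le h(\sX+\sY),\label{eq:mono}\\
h(\sX+\sY+\sV)-h(\sX+\sY)\le h(\sX+\sV)-h(\sX),\label{eq:sub}\\
d(\sX,\sY)\le d(\sX,\sV)+d(\sV,\sY).\label{eq:tri}
\end{gather}
The Ruzsa distance $d$ is symmetric and is unchanged by a common dilation. Define
\begin{equation}\label{eq:Delta}
\Delta_\lambda(\sX)=h(\sX-\lambda\sX)-h(\sX)=d(\sX,\lambda\sX)+\tfrac12\log|\lambda|\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:dilate}
Let $\lambda_1,\dots,\lambda_t$ be any nonzero reals, and let $\lambda_0=1$. Let $P$ be an integer polynomial with $P(\blam)\ne0$, and put $J=\deg P+2\lceil\log\|P\|_1\rceil+2$. Then every conditioned vector, in any dimension, satisfies
\[
\Delta_{P(\blam)}(\sX)\le6J\sum_{i=0}^t\Delta_{\lambda_i}(\sX).
\]
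\end{lemma}
\begin{proof}See Appendix \ref{app:dilate}.\end{proof}

The bound is linear in $\size(P)$, although $P$ may have about $(\deg P)^t$ monomials. The proof combines Petridis's minimization argument \cite{Petridis} with the fibring inequality of Gowers, Green, Manners, and Tao \cite{GGMT}. For finite sets and integer dilates, a bound logarithmic in the multiplier is due to Bukh \cite{Bukh}.

The sources are not independent given the messages, so Lemma \ref{lem:dilate} does not apply to them directly. We pass to independent variables by conditional resampling, as in the entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}.

\begin{lemma}\label{lem:proj}
Let $a,b\ge2$. Let $(A_{ji})$ be an $a\times b$ matrix with ones in its first row and column, and let $\blam$ list its other entries, all nonzero. Let $X=(\bx_1,\dots,\bx_b)$ be random vectors in $\R^N$ with finite second moments, and let $Z$ be a random variable. Suppose that, for some $H\in\R$ and $\gamma\ge1$ and for all $i,j$,
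\[
h(\bx_i|Z)\le H+\gamma,\qquad h\Big(\sum_iA_{ji}\bx_i\Bigm|Z\Big)\le H+\gamma,\qquad h(X|Z)\ge bH-\gamma .
\]
Then every integer polynomial $P$ with $P(\blam)\ne0$ satisfies
\[
h(\bx_1+P(\blam)\bx_2\mid Z)\le H+C(1+\size(P))\gamma,
\]
where $C$ depends only on the matrix.
\end{lemma}
\begin{proof}See Appendix \ref{app:proj}.\end{proof}

\subsection{The Second-Order Converse}

A code that operates within $\gamma$ of $F\mathbf 1+L\bv$ turns out to satisfy the hypotheses of Lemma \ref{lem:proj} with $H=-\beta L$. On the other hand, a nearly tight cut can reveal little about $S_\perp$. This leaves one combination $\bx_1+\nu\bx_2$ with entropy at least $-O(\gamma)$. To compare the two statements, we approximate $\nu$ by a polynomial in $\blam$.

\begin{lemma}\label{lem:approx}
Let $t\ge1$, let $\blam$ be as in Lemma \ref{lem:generic}, and fix $\nu\ne0$. For all large $L$, there is an integer polynomial $P$ with $|P(\blam)-\nu|\le2^{-L}$ and $\size(P)=O(L^{1/(t+1)})$.
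\end{lemma}
\begin{proof}See Appendix \ref{app:approx}.\end{proof}

\begin{proposition}\label{prop:outer}
Under Assumption \ref{ass:gauss}, let $\bv\in\mathcal V$ and $(F\mathbf 1+L\bv+\gamma_0\mathbf 1,D)\in\RD^\star$. Then $\gamma_0\ge-C$. If $t\ge1$, then $\gamma_0\ge C^{-1}L^{t/(t+1)}$.
\end{proposition}
\begin{proof}See Appendix \ref{app:outer}.\end{proof}

\begin{remark}
The case $t=1$ parallels a result on finite sets $\mathcal A\subset\R$ of a given size. For transcendental $\lambda$, the least value of $\log(|\mathcal A+\lambda\mathcal A|/|\mathcal A|)$ has order $\sqrt{\log|\mathcal A|}$. The construction is due to Konyagin and {\L}aba \cite{KL}, whose balance between degree and height we also use. The lower bound is due to Conlon and Lim \cite{CL}. That bound does not apply here, since we need one that holds at finite resolution and grows linearly with $N$.
\end{remark}

\section{Communication Cost Comparison}\label{sec:compare}

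Let $R^\star_{\rm sum}$ and $R^{\rm G}_{\rm sum}$ be the infimal sum rates at distortion $D$ in $\RD^\star$ and $\RD^{\rm G}_{\rm in}$, respectively.

\begin{proposition}\label{prop:sum}
Under Assumption \ref{ass:gauss} and for almost every $\bE$,
\[
R^\star_{\rm sum}=MF+\frac{M}{M-K+1}L+
\begin{cases}\Theta(L^{t/(t+1)}),\ \ t=(K-2)(M-K),&3\le K<M,\\ O(1),&K\in\{1,2,M\},\end{cases}
\]
where the $\Theta$ term is positive. In contrast, $R^{\rm G}_{\rm sum}\ge MF+KL-O(1)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:sum}.\end{proof}

The coefficient of $L$ thus drops by $(K-1)(M-K)/(M-K+1)$. For $\psi\le D$, the sum rate is asymptotically divided by at least $K(M-K+1)/M$, which is about $M/4$ when $K\approx M/2$. The smallest case with an unbounded second-order term is $M=4$ and $K=3$. There $R^\star_{\rm sum}=4F+2L+\Theta(\sqrt L)$.

The exponent also varies within a single region. For $M=5$ and $K=3$, Theorem \ref{thm:main} gives the following values.
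\[
\begin{array}{c|c|c}
\bv&(a,b)&\gamma^\star(\bv)\\\hline
(1/3,\,1/3,\,1/3,\,1/3,\,1/3)&(3,2)&\Theta(L^{2/3})\\
(1/5,\,2/5,\,2/5,\,2/5,\,2/5)&(2,2)&\Theta(L^{1/2})\\
(1/3,\,1/3,\,1/3,\,1/3,\,1/2)&(3,1)&O(1)
\end{array}
\]

\begin{remark}
The comparison is with the region that \cite{YDY} evaluates and optimizes. The maps \eqref{eq:stage1} act on single coordinates, so they are valid non-Gaussian auxiliary variables for $\RD_{\rm in}$. We do not claim that our rates lie outside that unevaluated region. Proposition \ref{prop:outer} applies to it, however, so no choice of auxiliary variables improves the order of our second-order term.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave inner and outer bounds for FL model aggregation that agree in the leading term and in the order of the second term. They hold for almost every coefficient matrix and at every point where a cut-set constraint is tight. The second-order exponent depends only on how the ties among the rates straddle a tight cut. The results are asymptotic in the resolution, and the decoder uses exhaustive search. We have not determined the constant in the second-order term or the behavior on the exceptional set of coefficients.

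\appendices

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

We use two published results.
\begin{itemize}
\item Mikhailov \cite{Mikhailov} proved that, for $t\ge1$ and almost every $\blam\in\R^t$, there is $C$ such that
\[
\ln|P(\blam)|\ge-C(\deg P+\ln\|P\|_\infty)^{t+1}
\]
for every nonzero integer polynomial $P$. Here $\|P\|_\infty$ is the largest absolute value of a coefficient. The case $t=1$ is due to Nesterenko \cite{Nesterenko}.
\item By the multivariate Remez inequality \cite{BG}, a nonzero real polynomial $Q$ of degree at most $n'$ satisfies $\vol\{|Q|\le\epsilon\|Q\|_\infty\}\le C\epsilon^{1/n'}$ within any fixed cube. The constant depends only on $n'$ and the cube.
\end{itemize}

We first show that \eqref{eq:dioph} holds for almost every $(\blam,\bmu,\mathbf w)$. Fix $n$, and fix $\blam$ as in Mikhailov's theorem. For a given $k$ there are $2^{O(k^{t+1})}$ tuples $(P_j)$. Each gives a polynomial $Q(\bmu,\mathbf w)=\sum_jw_jP_j(\blam,\bmu)$ whose degree is bounded independently of $k$. Its coefficients are values of integer polynomials at $\blam$, so $\|Q\|_\infty\ge2^{-O(k^{t+1})}$. For $t=0$ this is trivial. If $C'$ is large, the set on which one of these $Q$ is smaller than $2^{-C'k^{t+1}}$ in absolute value therefore has measure at most $2^{-k}$ in a given cube.

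By the Borel--Cantelli lemma, almost every point of the cube lies in only finitely many of these sets. Almost every point is also a zero of none of the countably many $Q$. Enlarging the constant gives \eqref{eq:dioph} for all $k$. We then take a countable union over cubes and over $n$.

Next, treat $(\be_0,\dots,\be_M)$ as free variables, and call such a configuration \emph{good} if (i) and (ii) hold. Part (i) holds almost everywhere. Part (ii) depends on $\bv$ only through one of finitely many partitions, so fix the partition. Given the basis $\be_0,(\be_i)_{i\in\cI}$, the other vectors are parametrized linearly by the coefficients $w^0_j,A^0_{ji}$ of \eqref{eq:relation} for $\sigma_m\equiv1$.

If $b=0$, keep $\sigma_m\equiv1$. Otherwise, let $j_0$ and $i_0$ be the first members of $\cT_0$ and $\cI_0$, and take
\[
\sigma_j=1/A^0_{ji_0}\ \ (j\in\cT_0),\qquad\sigma_i=A^0_{j_0i}/A^0_{j_0i_0}\ \ (i\in\cI_0),\qquad\sigma_m=1\ \ (m\notin\cG_0).
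\]
Then $w_j=\sigma_jw^0_j$ and $A_{ji}=\sigma_jA^0_{ji}/\sigma_i$, so the tied block has the required ones. Once the entries that define the $\sigma_m$ are fixed, $(\blam,\bmu,\mathbf w)$ is an invertible diagonal image of the remaining coefficients. By Fubini's theorem, almost every configuration is good.

Finally, we impose $\be_0=\bE^\top\bc$. If $\bE$ has rank $K$, the map $\bc'\mapsto\bE^\top\bc'$ is onto. Hence $(\bE^\top\bc',\bE)$ is good for almost every pair $(\bc',\bE)$. Fix a vector $\bc'$ with nonzero entries for which this holds for almost every $\bE$. Replace $\bE$ by $\boldsymbol\Lambda\bE$, where $\boldsymbol\Lambda=\mathrm{diag}(c_m/c'_m)$. This shows that $(\bE^\top\bc,\boldsymbol\Lambda\bE)$ is good for almost every $\bE$. Goodness is unaffected by rescaling $\be_1,\dots,\be_M$, because the $\sigma_m$ can undo the rescaling. So $(\bE^\top\bc,\bE)$ is good for almost every $\bE$.

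\section{Proof of Lemma \ref{lem:volume}}\label{app:volume}

Let $\omega,\omega_1,\dots,\omega_\kappa$ be independent with density $(\sin\pi x/\pi x)^2$. Then $\mathbb E\,e^{2\pi\mathrm i\xi\omega}=(1-|\xi|)^+$. Put
\[
\phi_k(y)=\Pr\Big(\tn{\omega\theta w_jy}\le\frac1{2Q_j}\ \text{ for all }j\in\cT_*,\ \theta\in\cM_j\Big).
\]
This is defined for every $k\ge1$ and is nonincreasing in $k$. Substituting $y=\Gamma x$ gives
\begin{equation}\label{eq:Evol}
\mathbb E\vol\cB(1)=\frac1\Gamma\int_{|y|\le\Gamma/2}\phi_k(y)^\kappa\,dy .
\end{equation}
We bound $\phi_k$ in three ways.

First, let $|y|\ge2^{C_0k^{t+1}}$. The Fej\'er kernel $\mathcal F_Q(x)=\sum_{|z|<Q}(1-|z|/Q)e^{2\pi\mathrm izx}$ is nonnegative, and it is at least $Q/4$ when $\tn x\le1/(2Q)$. Expand the product $\prod_{j,\theta}\mathcal F_{Q_j}(\omega\theta w_jy)$. By \eqref{eq:dioph}, every term other than the constant term $1$ has frequency at least $1$ in absolute value. So the product has mean $1$. Since $\sum_{j\in\cT_*}f_j|\cM_j|=\alpha k^t$, Markov's inequality gives
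\begin{equation}\label{eq:far}
\phi_k(y)\le\prod_{j,\theta}\frac4{Q_j}\le2^{-\alpha k^{t+1}+O(k^t)} .
\end{equation}

Second, let $2^{C_0}\le|y|<2^{C_0k^{t+1}}$. Take the largest $k'$ with $2^{C_0k'^{t+1}}\le|y|$. Then $1\le k'<k$ and $\log|y|\le C_0(2k')^{t+1}$. Applying \eqref{eq:far} with $k'$ gives
\[
\phi_k(y)\le\phi_{k'}(y)\le C2^{-k'^{t+1}/2}\le C|y|^{-1/(2^{t+2}C_0)} .
\]
By the choice of $\kappa$, it follows that $\phi_k(y)^{\kappa-2}\le C/(1+y^2)$ for all $|y|<2^{C_0k^{t+1}}$.

Third, keep only one constraint, with $j\in\cT_0$ and $\theta=1$. The density of $\omega$ is at most $2/(1+x^2)$. Summing over integer shifts shows that $\omega w_jy\bmod1$ has density at most $C(1+1/|y|)$. Hence $\phi_k(y)\le C2^{-k}(1+1/|y|)$.

The integral in \eqref{eq:Evol} is therefore at most
\[
C\int_\R\frac{\min\{1,\,2^{-k}(1+1/|y|)\}^2}{1+y^2}\,dy+\Gamma\,2^{-\kappa\alpha k^{t+1}+O(k^t)}\le2^{-k+O(k^t)} .
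\]
Here we used $\Gamma\le2^{L-k}$ and \eqref{eq:k}. Dividing by $\Gamma$ gives $\mathbb E\vol\cB(1)\le2^{O(k^t)}\delta$. Also $\Pr(\max_l|\omega_l|>\kappa)\le2/\pi^2<1/2$. So some choice in $[-\kappa,\kappa]^\kappa$ has $\vol\cB(1)$ at most twice its mean.

For general $B$, cut $[-B/2,B/2]$ into $2B$ equal intervals. Likewise, cut each of the $O(k^t)$ arcs in the definition of $\cB(B)$ into $2B$ equal arcs. This partitions $\cB(B)$ into $(2B)^{O(k^t)}$ cells. Two points of one cell differ by an element of $\cB(1)$, so each cell has volume at most $\vol\cB(1)$. The lemma follows.

\section{Proof of Proposition \ref{prop:inner}}\label{app:inner}

Take two admissible inputs with the same first-stage messages, and mark their differences by a bar. For each coordinate $\tau\in[N]$, put
\[
B^0_\tau=1+\sum_l|[\bar\bp_l]_\tau|+\delta^{-1}\sum_m|[\bar\bz_m]_\tau| .
\]
Since $\psi\le\delta^2$, the Cauchy--Schwarz inequality gives $\sum_\tau B^0_\tau\le CN$.

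Fix a coordinate and drop $\tau$. Equality of the symbols \eqref{eq:stage1} gives $\tn{\omega_l\theta\Gamma\sigma_m\bar g_m}\le1/Q_m$. Since $\bar x_m=\sigma_m(\bar g_m-\bar z_m)$, \eqref{eq:gain} gives
\[
\tn{\omega_l\theta\Gamma\bar x_m}\le CB^0/Q_m,\qquad\theta\in\cM_m .
\]
By \eqref{eq:relation}, $\theta w_j\bar x_0=\theta\bar x_j-\sum_{i\in\cI}(\theta A_{ji})\bar x_i$. Together with \eqref{eq:align}, this yields
\[
\tn{\omega_l\theta\Gamma w_j\bar x_0}\le CB^0/Q_j,\qquad j\in\cT_*,\ \theta\in\cM_j .
\]
Moreover, $|\bar x_0|\le CB^0$, and every point of the interval $[q\bar y,q\bar y+q)$ is within $CB^0\delta$ of $\bar x_0$. Using \eqref{eq:gain} again, we see that this interval lies in $\cB(B)$ for $B=\lceil CB^0\rceil$ with a suitable constant.

Thus $\bar\by$ belongs to the set
\[
\mathcal D=\bigcup_{(B_\tau)}\ \prod_{\tau=1}^N\{y\in\Z:\ [qy,qy+q)\subseteq\cB(B_\tau)\},
\]
where the union is over sequences of positive integers with $\sum_\tau B_\tau\le CN$. The set $\mathcal D$ does not depend on the inputs. There are at most $2^{CN}$ such sequences. Lemma \ref{lem:volume} and the inequality $\log(2B)\le B$ give
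\[
|\mathcal D|\le2^{CN}\max_{(B_\tau)}\prod_\tau\frac{(2B_\tau)^{Ck^t}\delta}{q}\le2^{N(F+O(k^t))}.
\]

The entries of vectors in $\mathcal D$ are at most $CN/q$ in absolute value. For large $N$, Bertrand's postulate gives a prime $p_0>\max\{|\mathcal D|,CN/q\}$ with $\log p_0\le N(F+O(k^t))$. A uniformly random linear form modulo $p_0$ vanishes on a given nonzero vector of $\mathcal D$ with probability $1/p_0$. Hence some $\boldsymbol\eta$ vanishes on none of them.

If the second-stage messages also agree, then $\boldsymbol\eta^\top\bar\by\equiv0\pmod{p_0}$, and so $\bar\by=\mathbf 0$. The messages therefore determine $\by$, and $\|\bg-q\by\|_\infty\le Mq=\sqrt D$. Adding the rate of the hash to \eqref{eq:rate1} gives the stated rates.

Finally, the output always satisfies $\|\hat\bg\|^2\le CN$. Under Assumption \ref{ass:energy}, the event $\mathcal E_N$ therefore contributes $o(1)$ to the expected distortion.

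\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

We have $R_m+1\ge H(W_m)=\rho_m+H(W_m|S)$. This proves the first claim when $F=0$. Let $\psi>D$. Given $S$ and the other noise vectors, $W_m$ yields an estimate of $\bz_m$ with distortion at most $2D/c_m^2$. The Gaussian rate-distortion bound then gives $H(W_m|S)\ge\frac12\log(c_m^2\psi/(2D))=F-O(1)$.

The messages are independent given $S$. So for any set $\mathcal A$ of devices and any Markov chain $W_{\mathcal A}\leftrightarrow S\leftrightarrow(O,O')$,
\begin{equation}\label{eq:tool}
I(W_{\mathcal A};O\mid O')\le I(W_{\mathcal A};S)\le\rho(\mathcal A).
\end{equation}
This gives the first inequality for a cut.

For the second, note that $\hat\bg$ estimates $\bx_0$ with distortion $O(\delta^2)$. Also, $\bx_0$ equals $(\be_0^\top\bu)S_u$ plus a function of $S_\perp$. Hence $h(\tilde S_u|W,S_\perp)\le-L+O(1)$, while $h(\tilde S_u|S_\perp)\ge0$. Given $S_\perp$, the messages outside $\cT$ are independent of $(W_\cT,\tilde S_u)$. Therefore $I(W_\cT;\tilde S_u|S_\perp)=I(W;\tilde S_u|S_\perp)\ge L-O(1)$.

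\section{Proof of Lemma \ref{lem:dilate}}\label{app:dilate}

Write $\Delta=\sum_{i=0}^t\Delta_{\lambda_i}$ and $\Phi=\Delta-h/J$. Note that $\Delta(\xi\sX)=\Delta(\sX)$ for $\xi\ne0$.

\emph{Step 1: A nearly minimal refinement.} A refinement of $\sX=(X|U)$ is a conditioned vector of the form $(X|U,U')$. On refinements, $\Phi\ge-h(\sX)/J$. Fix $\epsilon>0$. Choose a refinement $\sY$ such that $\Phi(\sY)\le\Phi(\sX)$ and $\Phi(\sY)$ is within $\epsilon$ of the infimum. Then
\begin{equation}\label{eq:refine}
\Delta(\sY)\le\Delta(\sX),\qquad 0\le h(\sX)-h(\sY)\le J\Delta(\sX).
\end{equation}
We claim that, for every conditioned vector $\sV$ and every $\xi\ne0$,
\begin{equation}\label{eq:petridis}
\Phi(\sV+\xi\sY)\le\Phi(\sV)+\epsilon .
\end{equation}

Write $\sY=(Y|U_1)$ and $\sV=(V|U_2)$, taken independent. Put $T=V+\xi Y$ and $\sY^*=(Y|U_1,U_2,T)$. The chain rule gives
\begin{equation}\label{eq:chain}
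h(\sV)+h(\xi\sY)=h(\sV+\xi\sY)+h(\xi\sY^*).
\end{equation}
In particular $h(\sY^*)$ is finite, so $\sY^*$ is a refinement of $\sX$. Let primes denote an independent copy, and let $\bar U=(U_1,U_2,U_1',U_2')$. For each $\lambda\ne0$,
\begin{align*}
h(V-\lambda V'|\bar U)+h(\xi Y-\lambda\xi Y'|\bar U)
&=h(T-\lambda T'|\bar U)+h(\xi Y-\lambda\xi Y'\mid T-\lambda T',\bar U)\\
&\ge h(T-\lambda T'|\bar U)+h(\xi Y-\lambda\xi Y'\mid T,T',\bar U).
\end{align*}
Subtract \eqref{eq:chain} and sum over $\lambda=\lambda_0,\dots,\lambda_t$. This gives
\[
\Delta(\sV+\xi\sY)+\Delta(\sY^*)\le\Delta(\sV)+\Delta(\sY).
\]
Using \eqref{eq:chain} once more, we get $\Phi(\sV+\xi\sY)-\Phi(\sV)\le\Phi(\sY)-\Phi(\sY^*)\le\epsilon$. This is \eqref{eq:petridis}.

\emph{Step 2: Iterated sums grow slowly.} Let $\sV_0=\sY$ and $\sV_{j+1}=\sV_j-\sum_{i=0}^t\lambda_i\sV_j$. Then $\sV_j$ is a sum of $(t+2)^j$ independent dilates of $\sY$. There is one for each word of length $j$ in the letters $1,-1,-\lambda_1,\dots,-\lambda_t$, and its coefficient is the product of the letters.

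Put $G_j=h(\sV_j)-h(\sY)$ and $\epsilon'=(t+2)^J\epsilon$. Start from the term $\sY$ and add the other terms one at a time. By \eqref{eq:petridis}, $\Phi(\sV_j)\le\Phi(\sY)+\epsilon'$ for $j\le J$. By \eqref{eq:sub} and \eqref{eq:refine},
\[
G_{j+1}-G_j\le\Delta(\sV_j)\le\Delta(\sX)+G_j/J+\epsilon' .
\]
Since $G_0=0$ and $(1+1/J)^J<3$, it follows that
\begin{equation}\label{eq:GJ}
G_J\le2J(\Delta(\sX)+\epsilon').
\end{equation}

Let $n=\|P\|_1$. Each signed monomial of degree $j\le\deg P$ arises from at least $2^{J-j-1}\ge2n^2$ words of length $J$. Indeed, use the first $j$ letters for its variables, and choose the other letters from $\pm1$ to get the right sign. By \eqref{eq:mono}, any sum of at most $2n^2$ independent dilates of $\sY$ by such signed monomials has entropy at most $h(\sY)+G_J$.

\emph{Step 3: From monomials to $P$.} Write $-P(\blam)=\theta_1+\dots+\theta_n$ as a sum of signed monomials. Let $\sS_j$ be the sum of $j$ copies of $\sY$, and let $\sB=\sum_{l=1}^n\theta_l\sS_n$. Take independent realizations $T_1,\dots,T_n$ of $\sS_n$ and $Y$ of $\sY$. Let $\bar U$ collect their conditioning variables. The vectors $T_l+Y$ are independent given $(Y,\bar U)$, so
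\begin{align*}
h(\sB-P(\blam)\sY)-h(\sB)&=I\Big(Y;\sum_l\theta_l(T_l+Y)\Bigm|\bar U\Big)\le\sum_lI(Y;T_l+Y\mid\bar U)\\
&=n\,[h(\sS_{n+1})-h(\sS_n)]\le h(\sS_{n+1})-h(\sY)\le G_J .
\end{align*}
The second inequality holds because, by \eqref{eq:sub}, the increments of $h(\sS_j)$ are nonincreasing. The sum $\sY+\sB$ has $n^2+1$ terms. Hence \eqref{eq:mono}, \eqref{eq:sub}, and Step 2 give
\[
h(\sY-P(\blam)\sY)\le h(\sY+\sB-P(\blam)\sY)\le h(\sY+\sB)+G_J\le h(\sY)+2G_J .
\]

\emph{Step 4: Return to $\sX$.} Conditioning reduces entropy, so $h(\sX-\sY)\le h(\sX-\sX)$. With \eqref{eq:refine}, this gives $d(\sX,\sY)\le(1+J/2)\Delta(\sX)$. By \eqref{eq:tri}, \eqref{eq:Delta}, and \eqref{eq:GJ},
\[
\Delta_{P(\blam)}(\sX)\le\Delta_{P(\blam)}(\sY)+2d(\sX,\sY)\le(5J+2)\Delta(\sX)+4J\epsilon' .
\]
Since $J\ge2$, letting $\epsilon\to0$ proves the lemma.

\section{Proof of Lemma \ref{lem:proj}}\label{app:proj}

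\emph{Step 1: Resampling one component.} For each $i$, draw $\bx_i'$ from the conditional law of $\bx_i$ given $Z$ and the other components of $X$. Make these draws independently given $(Z,X)$, and put $\bze_i=\bx_i'-\bx_i$. Let $X^{(i)}$ be $X$ with $\bx_i$ replaced by $\bx_i'$. Then $(Z,X^{(i)})$ has the same law as $(Z,X)$. By the hypotheses,
\begin{equation}\label{eq:zeta}
H-b\gamma\le h(\bze_i|Z,X)=h(\bx_i\mid Z,(\bx_l)_{l\ne i})\le H+\gamma .
\end{equation}
The tuple $(X,\bze_1,\dots,\bze_b)$ has finite second moments and finite entropy given $Z$. So all the entropies below are finite.

Let $\mathbf s=\sum_l\bx_l$, the combination given by the first row. Replacing a component other than $\bx_i$ by $\mathbf s$ preserves $h(X|Z)$. Subtracting the upper bounds for the other $b-2$ components gives $h(\bx_i,\mathbf s|Z)\ge2H-O(\gamma)$. With \eqref{eq:zeta}, this gives $h(\bze_i,\bx_i,\mathbf s|Z)\ge3H-O(\gamma)$.

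Given $Z$, the vector $\bx_i+\bze_i$ has the law of $\bx_i$, and $\mathbf s+\bze_i$ has the law of $\mathbf s$. By submodularity,
\[
h(\bze_i|Z)+h(\bze_i,\bx_i,\mathbf s|Z)\le h(\bze_i,\bx_i|Z)+h(\bze_i,\mathbf s|Z)\le4(H+\gamma).
\]
Hence $h(\bze_i|Z)\le H+O(\gamma)$. By \eqref{eq:zeta}, $I(\bze_i;X|Z)=O(\gamma)$.

\emph{Step 2: Resampling two components.} Fix $i\ne1$. We have $h(X^{(i)}|Z)=h(X|Z)$. Given $\bze_i$, the tuple $X^{(i)}$ is a translate of $X$. Together with conditional independence, these facts give
\begin{equation}\label{eq:two}
I(\bze_1,\bze_i;X^{(i)}|Z)=I(\bze_1,\bze_i;X|Z)\le I(\bze_1;X|Z)+I(\bze_i;X|Z)=O(\gamma).
\end{equation}
Let $f(X)=\sum_l\xi_l\bx_l$ be any linear form with $\xi_1=1$. Then $\bze_1-\xi_i\bze_i=f(X^{(1)})-f(X^{(i)})$. By \eqref{eq:two}, conditioning this vector on $X$ or on $X^{(i)}$, in addition to $Z$, lowers its entropy by $O(\gamma)$. Thus
\begin{equation}\label{eq:swap}
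h(\bze_1-\xi_i\bze_i\mid Z,X)=h(f(X^{(1)})\mid Z,X^{(i)})+O(\gamma),
\end{equation}
with a constant that does not depend on $f$.

\emph{Step 3: Small dilation constants.} For each value of $(Z,X)$, regard the conditional law of $\bze_i$ as a conditioned vector $\sY_i$ with trivial conditioning. This is legitimate almost surely, by \eqref{eq:zeta}. Below, $\mathbb E$ averages over $(Z,X)$.

Take $f$ to be row $j$ of the matrix. The right side of \eqref{eq:swap} is then at most $H+O(\gamma)$. So $\mathbb E\,d(\sY_1,A_{ji}\sY_i)=O(\gamma)$ for all $j$ and all $i\ne1$. The first row gives $\mathbb E\,d(\sY_1,\sY_i)=O(\gamma)$. By \eqref{eq:tri}, $\mathbb E\,d(\sY_1,A_{ji}\sY_1)=O(\gamma)$. These entries $A_{ji}$ include $1$ and every entry of $\blam$.

Put $\hat\nu=P(\blam)$. Apply Lemma \ref{lem:dilate} to $\sY_1$ for each value of $(Z,X)$, and average. This gives $\mathbb E\,\Delta_{\hat\nu}(\sY_1)\le C(1+\size(P))\gamma$. By \eqref{eq:tri}, \eqref{eq:Delta}, and \eqref{eq:zeta},
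\begin{equation}\label{eq:upper}
h(\bze_1-\hat\nu\bze_2\mid Z,X)\le\mathbb E\,\Delta_{\hat\nu}(\sY_1)+\mathbb E\,d(\sY_1,\sY_2)+H+\gamma\le H+C(1+\size(P))\gamma .
\end{equation}

\emph{Step 4: Return to $X$.} The first two components of $X^{(1)}$ are $(\bx_1',\bx_2)$. They differ from those of $X^{(2)}$ by $(\bze_1,-\bze_2)$. By the equality in \eqref{eq:two} and by \eqref{eq:zeta},
\[
h(\bx_1',\bx_2|Z,X^{(2)})=h(\bze_1,\bze_2|Z,X^{(2)})=h(\bze_1,\bze_2|Z,X)\ge2H-2b\gamma .
\]
Since $h(\bx_1',\bx_2|Z)\le2H+2\gamma$, we get $I(\bx_1',\bx_2;X^{(2)}|Z)=O(\gamma)$. For $f(X)=\bx_1+\hat\nu\bx_2$, it follows that
\[
h(f(X)|Z)=h(f(X^{(1)})|Z)\le h(f(X^{(1)})|Z,X^{(2)})+O(\gamma).
\]
Now \eqref{eq:swap} and \eqref{eq:upper} complete the proof.

\section{Proof of Lemma \ref{lem:approx}}\label{app:approx}

Consider the polynomials of degree less than $k$ in each variable with coefficients in $\{0,\dots,2^k\}$. There are more than $2^{k^{t+1}}$ of them, and their values at $\blam$ lie in an interval of length $2^{O(k)}$. Since $t\ge1$, for large $k$ the difference $P$ of some two of them satisfies
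\[
2^{-C_1k^{t+1}}\le|P(\blam)|\le2^{-k^{t+1}/2},\qquad\size(P)=O(k).
\]
The lower bound, with a constant $C_1$, is a special case of \eqref{eq:dioph}. Take $k=\lfloor(x/C_1)^{1/(t+1)}\rfloor$. We obtain constants $x_0\ge1$ and $\epsilon\in(0,1)$ such that, for every $x\ge x_0$, some polynomial $P$ of size $O(x^{1/(t+1)})$ satisfies
\[
\epsilon x\le-\log|P(\blam)|\le x .
\]

Replace $x$ by $x+\log|P(\blam)|\in[0,(1-\epsilon)x]$, and repeat until the remainder is below $x_0$. Let $P_x$ be the product of the polynomials used, with $P_x=1$ if $x<x_0$. Size is subadditive under products, and the bounds on the sizes decrease geometrically. So for every $x\ge0$,
\[
2^{-x}\le|P_x(\blam)|\le2^{x_0-x},\qquad\size(P_x)=O(x^{1/(t+1)}).
\]

Now expand $\nu$ greedily. Put $\nu_0=\nu$. For $x=0,1,\dots,\lceil L+x_0\rceil$, let $n_x$ be an integer nearest to $\nu_x/P_x(\blam)$, and put $\nu_{x+1}=\nu_x-n_xP_x(\blam)$. Then $|\nu_{x+1}|\le2^{x_0-x-1}$, and hence the $n_x$ are bounded. The polynomial $P=\sum_xn_xP_x$ satisfies $|P(\blam)-\nu|\le2^{-L}$. Its size is $O(L^{1/(t+1)}+\log L)=O(L^{1/(t+1)})$.

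\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

Lemma \ref{lem:cut} applied to $\cT_*$ gives $\gamma_0\ge-C$. Now let $t\ge1$, so that $a,b\ge2$. Put $\gamma=\max\{\gamma_0,1\}$. Label the members of $\cI_0$ as $1,\dots,b$.

\emph{Step 1: The hypotheses of Lemma \ref{lem:proj}.} By Lemma \ref{lem:cut}, $\rho_m\le v_mL+O(\gamma)$ for every $m$. Each $m\in\cG_0$ lies in a cut with $v(\cT)=1$, and that cut has $\rho(\cT)\ge L-O(1)$. Therefore $\rho_m\ge\beta L-O(\gamma)$, and
\begin{equation}\label{eq:single}
h(\bx_m|W_m)=h(\bx_m)-\rho_m\le-\beta L+O(\gamma),\qquad m\in\cG_0 .
\end{equation}

Let $V=(\bx_m)_{m\in\cG_+}$, $X=(\bx_1,\dots,\bx_b)$, and $Z=(W,V,\bx_0)$. Given $V$, the messages of $\cG_+$ are independent of $S$. By \eqref{eq:tool},
\[
I(W;S|V)\le\rho(\cG_-\cup\cG_0)\le L+b\beta L+O(\gamma).
\]
The tuple $(\bx_0,X,V)$ is an invertible linear image of $S$, so $h(\bx_0,X|V)=O(1)$. The distortion constraint gives $h(\bx_0|W,V)\le-L+O(1)$. Hence
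\begin{equation}\label{eq:joint}
h(X|Z)=h(\bx_0,X|V)-I(W;S|V)-h(\bx_0|W,V)\ge-b\beta L-O(\gamma).
\end{equation}
For $j\in\cT_0$, \eqref{eq:relation} shows that $\sum_{i\in\cI_0}A_{ji}\bx_i$ differs from $\bx_j$ by a function of $Z$. By \eqref{eq:single} and \eqref{eq:joint}, Lemma \ref{lem:proj} applies to the tied block, with $H=-\beta L$ and with $C\gamma$ in place of $\gamma$.

Since $a\ge2$, there is a cut $\cT$ with $v(\cT)=1$ that contains devices $1$ and $2$. Let $\bu=\bu_\cT$ and $\nu=-\bl_1^\top\bu/\bl_2^\top\bu\ne0$. Take $P$ from Lemma \ref{lem:approx}. For large $L$ we have $P(\blam)\ne0$. Put $\bl_*=\bl_1+P(\blam)\bl_2$ and $\bx_*=\bl_*\cdot S$. Then $|\bl_*^\top\bu|=O(\delta)$. Also $\|\bl_*\|$ is bounded away from zero, because $\bl_1$ and $\bl_2$ are linearly independent. Lemma \ref{lem:proj} gives
\begin{equation}\label{eq:small}
h(\bx_*|Z)\le-\beta L+O(L^{1/(t+1)}\gamma).
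\end{equation}
We next bound the same entropy from below.

\emph{Step 2: Little information is finer than $\delta$.} For the cut $\cT$, \eqref{eq:tool} and the chain rule give
\[
L+O(\gamma)\ge I(W_\cT;S)=I(W_\cT;S_\perp)+I(W_\cT;\tilde S_u|S_\perp)+I(W_\cT;S\mid\tilde S_u,S_\perp).
\]
The middle term is at least $L-O(1)$ by Lemma \ref{lem:cut}. Hence
\begin{equation}\label{eq:slack}
I(W_\cT;S_\perp)=O(\gamma),\qquad I(W_\cT;S\mid\tilde S_u,S_\perp)=O(\gamma).
\end{equation}

Let $\tilde S$ be $S$ with fresh independent $\mathcal N(0,\delta^2)$ noise added to every entry. Fix $m\in\{1,2\}$. Per coordinate, the conditional variance of $\bx_m$ given $\tilde S$ is at most $\|\bl_m\|^2\delta^2$. Given $(\tilde S_u,S_\perp)$, it is
\[
(\bl_m^\top\bu)^2\frac{C_*^2\delta^2}{1+C_*^2\delta^2}\ge\|\bl_m\|^2\delta^2
\]
once $C_*\delta\le1$. Each observation is jointly Gaussian with $\bx_m$, so it is equivalent to observing $\bx_m$ in white Gaussian noise. The second is therefore stochastically degraded with respect to the first. The message $W_m$ depends on $S$ only through $\bx_m$, so $I(W_m;\tilde S)\ge I(W_m;\tilde S_u,S_\perp)$. Subtracting both sides from $\rho_m$ and using \eqref{eq:slack} gives $I(W_m;S|\tilde S)=O(\gamma)$. With $W_{12}=(W_1,W_2)$, conditional independence yields
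\begin{equation}\label{eq:fine}
I(W_{12};S|\tilde S)\le I(W_1;S|\tilde S)+I(W_2;S|\tilde S)=O(\gamma).
\end{equation}

\emph{Step 3: The vector $\bx_*$ remains almost unknown.} Let $\tilde\bx_*=\bl_*\cdot\tilde S$. By \eqref{eq:slack} and data processing,
\[
I(W_{12};\tilde\bx_*)\le I(W_{12};S_\perp)+I(S_u;\tilde\bx_*|S_\perp)
\le O(\gamma)+\frac12\log\Big(1+\frac{(\bl_*^\top\bu)^2}{\delta^2\|\bl_*\|^2}\Big)=O(\gamma).
\]
The components of $\tilde S$ orthogonal to $\bl_*$ are independent of $(\bx_*,\tilde\bx_*)$. So \eqref{eq:fine} gives
\[
I(W_{12};\bx_*|\tilde\bx_*)\le I(W_{12},\tilde S;\bx_*|\tilde\bx_*)=I(W_{12};\bx_*|\tilde S)=O(\gamma).
\]
Adding the last two bounds gives $I(W_{12};\bx_*)=O(\gamma)$.

By \eqref{eq:single} and \eqref{eq:joint}, $h(\bx_1,\bx_2|Z)\ge-2\beta L-O(\gamma)$. By \eqref{eq:single}, $h(\bx_1,\bx_2|W_{12})\le-2\beta L+O(\gamma)$. Thus $I(Z;\bx_1,\bx_2|W_{12})=O(\gamma)$. Since $\bx_*$ is a function of $(\bx_1,\bx_2)$,
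\[
h(\bx_*|Z)\ge h(\bx_*)-I(W_{12};\bx_*)-I(Z;\bx_1,\bx_2|W_{12})\ge-O(\gamma).
\]
Comparing with \eqref{eq:small} gives $\beta L\le CL^{1/(t+1)}\gamma$. For large $L$ this forces $\gamma>1$. Hence $\gamma_0=\gamma\ge C^{-1}L^{t/(t+1)}$.

\section{Proof of Proposition \ref{prop:sum}}\label{app:sum}

Take $\bv=\mathbf 1/r$. Then $a=r$ and $b=K-1$, so $t=(M-K)(K-2)^+$. Proposition \ref{prop:inner} gives the upper bound on $R^\star_{\rm sum}$.

Suppose that an achievable tuple has sum rate $MF+ML/r+G$. Averaging Lemma \ref{lem:cut} over all cuts gives $G\ge-O(1)$. This settles the case $t=0$. If $t\ge1$, average instead over the cuts that omit device $m$. This gives $\sum_{l\ne m}(R_l-F)\ge(M-1)L/r-O(1)$. Hence $R_m\le F+L/r+G+O(1)$ for every $m$, and so $\gamma^\star(\bv)\le G+O(1)$. Proposition \ref{prop:outer} now gives the lower bound.

In $\RD^{\rm G}_{\rm in}$, the auxiliary variable $U_m$ is a source symbol $g_m$ plus independent Gaussian noise of variance $q_m$. With $S$ now denoting one coordinate of the base vectors, the sum-rate constraint of that region reads
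\[
\sum_mR_m\ge I(g_1,\dots,g_M;U_1,\dots,U_M)=I(S;U_1,\dots,U_M)+\sum_m\tfrac12\log(1+\psi/q_m).
\]
The estimator is linear, say $\sum_m\chi_mU_m$. The distortion constraint is therefore
\[
\Big\|\be_0-\sum_m\chi_m\be_m\Big\|^2+\sum_m\big[\psi(c_m-\chi_m)^2+q_m\chi_m^2\big]\le D .
\]

Suppose that fewer than $K$ of the $|\chi_m|$ exceed $\epsilon$. Some cut $\cT$ then omits all such devices. Projecting onto $\bu_\cT$ gives $|\be_0^\top\bu_\cT|\le\sqrt D+\epsilon\sum_m\|\be_m\|$. This is impossible for a small constant $\epsilon$ and large $L$. So at least $K$ devices have $q_m\le D/\epsilon^2$. Their auxiliary variables observe $K$ linearly independent forms of $S$ in noise of variance $O(\delta^2)$. Thus $I(S;U_1,\dots,U_M)\ge KL-O(1)$.

Finally, if $\psi>D$, minimizing the $m$-th bracket over $\chi_m$ gives $D\ge c_m^2\psi q_m/(\psi+q_m)$. Hence $\frac12\log(1+\psi/q_m)\ge F-O(1)$, which is trivial when $\psi\le D$. Adding these bounds gives $R^{\rm G}_{\rm sum}\ge MF+KL-O(1)$.

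\end{document}
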